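# From Pick–Nevanlinna to Schwarz–Christoffel: Quasi-arithmetic means of variograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call $f(|\xi|^2)$ a Pick–Nevanlinna variogram if $f$ is a complete Bernstein function. We show that a quasi-arithmetic mean on $(0,\infty)$ turns all pairs of such variograms into variograms, even just on the real line, if and only if its generator continues to a conformal map of the upper half-plane onto a convex domain. If all Bernstein functions are admitted, only the arithmetic mean is left. We also prove that a convex cone of continuous variograms on $\mathbb R^d$ which contains $1$ and $|\xi|^2$ and is stable under the harmonic mean consists of Pick–Nevanlinna variograms. In particular, all its members are isotropic.

*Keywords:* complete Bernstein functions; convex conformal maps; isotropy; quasi-arithmetic means; variograms

## 1. Introduction

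Models in spatial statistics are usually assembled from simple ones by operations which are known to preserve permissibility. A *variogram* is an even function $\gamma:\mathbb R^d\to\mathbb R$ such that $\gamma(0)\ge0$ and
$$
\sum_{i,j=1}^n a_ia_j\gamma(\xi_i-\xi_j)\le0\qquad\text{whenever }\xi_i\in\mathbb R^d,\ a_i\in\mathbb R,\ \sum_{i=1}^n a_i=0 .
$$
By Schoenberg's theorem [13], a continuous function $f(|\xi|^2)$ is a variogram in every dimension exactly when $f$ is a Bernstein function. If $f$ is a complete Bernstein function, we speak of a *Pick–Nevanlinna variogram*.

Porcu and Schilling [10] showed that this smaller class has many stability properties, and they raised the problem of applying quasi-arithmetic operators to variograms. A *generator* is a continuous, strictly increasing function $\varphi:(0,\infty)\to\mathbb R$, and its *quasi-arithmetic mean* [3] is
$$
M(u,v)=\varphi^{-1}\Big(\frac{\varphi(u)+\varphi(v)}2\Big).\tag{1}
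$$
Decreasing generators give nothing new, since $\varphi$ and $-\varphi$ have the same mean. Building on Nakamura [8], it is shown in [10] that the power means with exponent in $[-1,1]$ preserve Pick–Nevanlinna variograms. Related Bernstein properties of the harmonic and geometric means are studied in [11]. For covariance functions, Porcu, Mateu and Christakos [9] give sufficient conditions which tie the generator to the particular models being averaged.

We ask the two converse questions. Which quasi-arithmetic means can be applied to the Pick–Nevanlinna class? And can the class be recovered from its stability under a mean?

Theorem 7 answers the first question, without any smoothness assumption on $\varphi$. The mean of any two Pick–Nevanlinna variograms is a variogram on the line if and only if $-\varphi''/\varphi'$ is the Stieltjes transform of a positive measure on $[0,\infty)$ of mass at most $2$. These generators are Schwarz–Christoffel maps onto convex domains, and the power means correspond to sectors and strips. Sufficiency is a short argument from classical function theory. The main point is necessity: permissibility in dimension one already forces the mean to preserve the Pick–Nevanlinna class in all dimensions. By contrast, only the arithmetic mean can be applied to the whole of Schoenberg's class (Theorem 10).

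Theorem 11 answers the second question for the harmonic mean. Among the convex cones of continuous variograms on $\mathbb R^d$ which contain $1$ and $|\xi|^2$ and are stable under this mean, the Pick–Nevanlinna class is the largest. Here $d$ is fixed, and isotropy is part of the conclusion.

The closest precedent for Theorem 11 that we know is Itô's work [5, 6] on the uniqueness of divisible convex cones of potential kernels, in which positivity of iterated Laplacians also appears. For the Newtonian kernel, divisibility corresponds to stability under $\gamma\mapsto|\xi|^2/\gamma$. This implies stability under the harmonic mean (Remark 13), and we assume only the latter.

Section 2 recalls the function classes and prepares four lemmas. Section 3 classifies the means, and Section 4 deals with cones.

## 2. Complete Bernstein functions and tests for positivity

For the standard facts in this section we refer to [1] and [12]. Let $\mathcal V_d$ be the convex cone of continuous variograms on $\mathbb R^d$. It contains every continuous pointwise limit of its members. Each $\gamma\in\mathcal V_d$ has a Lévy–Khinchine representation
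$$
\gamma(\xi)=\gamma(0)+Q(\xi)+\int_{y\ne0}(1-\cos y\cdot\xi)\,\nu(dy),\tag{2}
$$
where $Q\geq0$ is a quadratic form and $\nu$ is a symmetric measure integrating $1\wedge|y|^2$. In particular, $0\le\gamma(\xi)\le C(1+|\xi|^2)$ and $Q(\xi)=\lim_n\gamma(n\xi)/n^2$.

A function $g$ on $(0,\infty)$ is *completely monotone* if $(-1)^ng^{(n)}\ge0$ for all $n\geq 0$. By Bernstein's theorem, these are the Laplace transforms of positive measures on $[0,\infty)$. The class $\mathcal{BF}$ of *Bernstein functions* consists of the $F\ge0$ with completely monotone derivative. They have the form $F(x)=a+bx+\int(1-e^{-xt})\,\lambda(dt)$, so they are holomorphic for $\operatorname{Re}x>0$. Since $s^2e^{-s}\le2(1-e^{-s})$, they satisfy
$$
0\le-x^2F''(x)\le2F(x).\tag{3}
$$
The class $\mathcal S$ of *Stieltjes functions* consists of the finite functions $a+\int_{[0,\infty)}(x+t)^{-1}\mu(dt)$ with $a\ge0$ and $\mu\ge0$. We write $\mathbb H$ for the open upper half-plane.

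**Theorem 1** ([12], Chapter 6). *For $f:(0,\infty)\to[0,\infty)$, the following are equivalent:*

(i) *there are $a,b\ge0$ and a positive measure $\rho$ integrating $(1+t)^{-1}$ such that*
$$
f(x)=a+bx+\int_{(0,\infty)}\frac{x}{x+t}\,\rho(dt);\tag{4}
$$

(ii) *$f(0+)$ exists, and $f$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}f\ge0$ on $\mathbb H$.*

These functions form the class $\mathcal{CBF}\subset\mathcal{BF}$ of *complete Bernstein functions*. If $f\in\mathcal{CBF}$ is non-zero, then $x/f(x)\in\mathcal{CBF}$. The convex cones $\mathcal{BF}$, $\mathcal{CBF}$ and $\mathcal S$ are closed under finite pointwise limits. We put $f(0)=f(0+)$ and
$$
\mathcal P_d=\{\xi\mapsto f(|\xi|^2):f\in\mathcal{CBF}\}\subset\mathcal V_d .
$$

The first lemma uses the classical link between smoothness and moments. Part (ii) is a variant of Harzallah's theorem [4] on functions which operate on variograms.

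**Lemma 2.** (i) *Suppose that $G(\xi^2)$ is in $\mathcal V_1$ and that $G(x)=\sum_{j\le k}c_jx^j+o(x^k)$ as $x\downarrow0$, where $k\ge1$. Then $G(\xi^2)$ is of class $C^{2k}$ on $\mathbb R$, and $(-1)^{k-1}c_k\ge0$.*

(ii) *Let $F:(0,\infty)\to[0,\infty)$ be increasing. If $F(a+\xi^2)$ is in $\mathcal V_1$ for every $a>0$, then $F\in\mathcal{BF}$.*

*Proof.* (i) The central difference of $G(\xi^2)$ at $0$, of order $2k$ and step $h$, is $O(h^{2k})$. By (2), this gives $\int(2\sin(hy/2))^{2k}\nu(dy)=O(h^{2k})$. Fatou's lemma shows that $\int y^{2k}\nu(dy)<\infty$. Both claims follow by differentiating (2) $2k$ times.

(ii) By (i), if $F$ has a Taylor expansion of order $k$ at $a$, then $F\in C^{2k}(a,\infty)$. A monotone function is differentiable almost everywhere, so $F\in C^2(0,\infty)$. By induction, $F$ is smooth. Now (i) gives $(-1)^{k-1}F^{(k)}(a)\ge0$ for all $k\ge1$ and $a>0$. ∎

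**Lemma 3.** *Let $\nu$ be a signed Radon measure on $(0,\infty)$ with $|\nu|[y,y+1]\to0$ as $y\to\infty$. If the distribution $\nu^{(j)}$ is non-negative for infinitely many even $j$, then $\nu$ has a completely monotone density.*

*Proof.* Take $0\le\beta\in C_c^\infty(0,\infty)$ and put $b(s)=\int\beta(y-s)\,\nu(dy)$ for $s\ge0$. This function and all its derivatives vanish at infinity. Hence $(-1)^jb^{(j)}\ge0$ implies $(-1)^{j-1}b^{(j-1)}\ge0$. By hypothesis the first inequality holds for arbitrarily large $j$, so it holds for all $j$. At $s=0$, it says that $(-1)^j\nu^{(j)}\ge0$. Thus all derivatives of $\nu$ are measures, and $\nu$ is a smooth function with the required signs. ∎

Let $\Pi$ be the set of real polynomials, including the non-zero constants, all of whose complex zeros lie in $[0,\infty)$.

**Lemma 4.** *Let $\sigma$ be a signed measure on $(0,\infty)$ such that $\int e^{\delta\sqrt t}\,|\sigma|(dt)<\infty$ for some $\delta>0$. If $\int P^2\,d\sigma\ge0$ for all $P\in\Pi$, then $\sigma\ge0$.*

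*Proof.* Let $0<a<\delta/2$. The partial products of
$$
\cos(a\sqrt t)=\prod_{j\ge1}\Big(1-\frac{4a^2t}{(2j-1)^2\pi^2}\Big)
$$
belong to $\Pi$, and their moduli are at most $\cosh(a\sqrt t)$. By dominated convergence, $\cos^2(a\sqrt t)\,\sigma(dt)$ satisfies the hypotheses of the lemma. It does so with the same $\delta$, because $\cos^2\le1$. We may therefore repeat this step any number of times.

Given $s>0$ and a large $n$, we repeat it $n$ times with $a=\sqrt{s/n}$. Since $\cos^{2n}\sqrt{st/n}\to e^{-st}$ boundedly, we obtain
$$
\int t^{2j}e^{-st}\,\sigma(dt)\ge0,\qquad j=0,1,\dots
$$
The Laplace transform of $\sigma$ vanishes at infinity, so it is completely monotone by Lemma 3. Bernstein's theorem and the uniqueness of Laplace transforms give $\sigma\ge0$. ∎

We shall examine Lévy measures by means of test functions. Let $\mathcal D_d$ be the set of real, even functions in $C_c^\infty(\mathbb R^d\setminus\{0\})$. For $\chi\in\mathcal D_d$ and a continuous function $u$ of polynomial growth, put
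$$
\langle u,\chi\rangle=(2\pi)^{-d}\int u(\xi)\widehat\chi(\xi)\,d\xi,\qquad \widehat\chi(\xi)=\int\chi(y)\cos(y\cdot\xi)\,dy .
$$
Then $\langle|\xi|^2u,\chi\rangle=-\langle u,\Delta\chi\rangle$. Since $\chi$ vanishes near $0$, we have $\langle u,\chi\rangle=0$ for every polynomial $u$. By (2) and Fubini's theorem,
$$
\langle\gamma,\chi\rangle=-\int\chi\,d\nu,\qquad\gamma\in\mathcal V_d.\tag{5}
$$
In particular, $\langle\gamma,\chi\rangle\le0$ if $\chi\ge0$.

Our test variograms come from two maps familiar from Stieltjes continued fractions and ladder networks. Write $x=|\xi|^2$. For $0<\varepsilon\le1$, $t>0$ and a continuous function $w\ge0$ on $\mathbb R^d$, let
$$
Tw=\frac{\varepsilon x}{1+w},\qquad S_tw=\frac{\varepsilon(x+t)(1+w)}{1+w+\varepsilon(x+t)} .
$$

**Lemma 5.** *Let $v_\varepsilon$ be obtained from the zero function by a fixed finite sequence of the maps $T$ and $S_t$. Then $\langle v_\varepsilon,\chi\rangle=O(\varepsilon^N)$ as $\varepsilon\to0$, for every $N$ and every $\chi\in\mathcal D_d$.*

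*Proof.* Let $\mathcal A$ consist of the families $u=(u_\varepsilon)$ of continuous functions with the following property: for each $N$, there are a polynomial $p_N$ and constants $C,k$ such that
$$
|u_\varepsilon(\xi)-p_N(\varepsilon,\xi)|\le C\varepsilon^N(1+|\xi|)^k .
$$
Then $\mathcal A$ is an algebra, and its members satisfy the assertion. If $0\le u\in\mathcal A$, then $(1+\varepsilon u)^{-1}\in\mathcal A$, because it differs from $\sum_{j<N}(-\varepsilon u)^j$ by at most $\varepsilon^Nu^N$. Hence $T$ and $S_t$ map the set $\{\varepsilon u:0\le u\in\mathcal A\}$ into itself. This set contains $0$. ∎

## 3. Quasi-arithmetic means and their permissibility

Let $M_\alpha(u,v)=((u^\alpha+v^\alpha)/2)^{1/\alpha}$ for $\alpha\neq0$, and let $M_0(u,v)=\sqrt{uv}$. We start from the following known result.

**Theorem 6** ([8]; [10], Section 2). *If $-1\le\alpha\le1$ and $f,g\in\mathcal{CBF}$ are non-zero, then $M_\alpha(f,g)\in\mathcal{CBF}$.*

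The next theorem identifies all quasi-arithmetic means with this property. It also shows that no further means appear if one asks only for a variogram on the line.

**Theorem 7.** *For a generator $\varphi$ with mean $M$, the following are equivalent:*

(i) *$M(f(\xi^2),g(\xi^2))$ is a variogram on $\mathbb R$ for all rational $f,g\in\mathcal{CBF}$ with $f(0),g(0)>0$;*

(ii) *$\varphi^{-1}\big(\sum_{i=1}^n\theta_i\,\varphi\circ f_i\big)\in\mathcal{CBF}$ for all $n$, all non-zero $f_i\in\mathcal{CBF}$ and all weights $\theta_i\ge0$ with sum $1$;*

(iii) *$\varphi$ has a holomorphic extension to $\mathbb C\setminus(-\infty,0]$ which maps $\mathbb H$ injectively onto a convex domain;*

(iv) *$\varphi\in C^2$, $\varphi'>0$, and there is a positive measure $\mu$ of total mass $m\le2$ such that*
$$
-\frac{\varphi''(x)}{\varphi'(x)}=\int_{[0,\infty)}\frac{\mu(dt)}{x+t},\qquad x>0.\tag{6}
$$

We first extract regularity from (i).

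**Lemma 8.** *Assume* (i) *of Theorem 7. Then $M(\cdot,b)\in\mathcal{BF}$ for all $b>0$. The generator is real analytic with $\varphi'>0$, and $A=-\varphi''/\varphi'$ satisfies $0\le A(x)\le8/x$. Moreover,*
$$
M(u,v)=\frac{u+v}2-(u-v)^2R(u,v),\tag{7}
$$
*where $R$ is continuous, $R(u,u)=A(u)/8$ and $0\le R(u,v)\le1/\min(u,v)$.*

*Proof.* Put $F_b=M(\cdot,b)$. Taking $f(x)=a+x$ and $g=b$, we see from Lemma 2(ii) that $F_b\in\mathcal{BF}$. As $F_b$ is not constant, $F_b'>0$. Now
$$
2\varphi(F_b(u))=\varphi(u)+\varphi(b).\tag{8}
$$
Hence $\varphi$ is differentiable at $u$ if and only if it is differentiable at $M(u,b)$. By the symmetry of $M$, this holds if and only if it is differentiable at $b$. Being monotone, $\varphi$ is differentiable somewhere, and therefore everywhere. In the same way, one zero of $\varphi'$ would force $\varphi'\equiv0$. Thus $\varphi'>0$.

The function $F_b$ is holomorphic near its fixed point $b$, and (8) gives $F_b'(b)=1/2$. By Koenigs' theorem ([7], Section 8), the rescaled iterates $2^n(F_b^{\circ n}(u)-b)$ converge near $b$ to a holomorphic function $K(u)$. For real $u$ near $b$, (8) yields
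$$
\varphi(u)-\varphi(b)=2^n\big(\varphi(F_b^{\circ n}(u))-\varphi(b)\big)\longrightarrow\varphi'(b)K(u).
$$
So $\varphi$ is real analytic, and so is $M$.

Differentiating (8) twice at $u=b$ gives $A(b)=-4F_b''(b)$. By (3), $0\le A(b)\le8/b$. Taylor's formula gives (7) with
$$
R(u,v)=-\int_0^1(1-s)F_u''\big(u+s(v-u)\big)\,ds .
$$
Since $-F_u''$ is non-negative and decreasing, $0\le R(u,v)\le A(u)/8\le1/u$ for $u\le v$. Finally, $R$ is symmetric by (7). ∎

*Proof of Theorem 7.* (i)⇒(iv). We choose two functions which agree to high order at the origin, so that test functions detect only the second term of (7).

Define rational complete Bernstein functions by $r_0=0$ and $r_{k+1}(x)=x/(1+r_k(x))$. For $k\ge1$, we have $r_k(x)/x\to1$ as $x\to0$, and
$$
r_{k+1}-r_k=-\frac{x\,(r_k-r_{k-1})}{(1+r_k)(1+r_{k-1})}.
$$
Hence $(r_n-r_{n-1})^2=x^{2n}\vartheta_n(x)$, where $\vartheta_n$ is continuous and $0<\vartheta_n\le1=\vartheta_n(0)$ on $[0,\infty)$.

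Fix $c>0$ and $n\ge2$, and put
$$
u_\varepsilon(\xi)=c+\varepsilon^{-1}r_n(\varepsilon\xi^2),\qquad v_\varepsilon(\xi)=c+\varepsilon^{-1}r_{n-1}(\varepsilon\xi^2).
$$
Both functions are at least $c$ and tend to $c+\xi^2$ as $\varepsilon\to0$. Let $0\le\chi\in\mathcal D_1$. Since $r_k(\varepsilon\xi^2)=T^k0$, it follows from (i), (5), (7) and Lemma 5 that
$$
0\ge\langle M(u_\varepsilon,v_\varepsilon),\chi\rangle
=O(\varepsilon^{2n})-\varepsilon^{2n-2}\big\langle\xi^{4n}\vartheta_n(\varepsilon\xi^2)R(u_\varepsilon,v_\varepsilon),\chi\big\rangle .
$$
Divide by $\varepsilon^{2n-2}$. As $0\le R(u_\varepsilon,v_\varepsilon)\le1/c$, dominated convergence gives
$$
\langle\xi^{4n}A(c+\xi^2),\chi\rangle\ge0,\qquad n\ge2.\tag{9}
$$

The function $A(c+\xi^2)$ is integrable by Lemma 8. Its inverse Fourier transform $\kappa$ is even, continuous and vanishes at infinity. Inequality (9) says that $\kappa^{(4n)}\ge0$ on $(0,\infty)$ in the sense of distributions. By Lemma 3, $\kappa(y)=\int e^{-s|y|}\lambda(ds)$ for a finite positive measure $\lambda$ on $(0,\infty)$. Therefore
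$$
A(c+\xi^2)=\int\frac{2s}{s^2+\xi^2}\,\lambda(ds),\qquad\xi\ne0 .
$$
Thus $A(c+\cdot)\in\mathcal S$, and letting $c\to0$ gives $A\in\mathcal S$. Since $xA(x)\le8$, we obtain (6) with a measure of mass $m\le8$.

It remains to show that $m\le2$. As $L\to\infty$,
$$
\frac{\varphi'(Lx)}{\varphi'(L)}=\exp\Big(-\int\log\frac{Lx+t}{L+t}\,\mu(dt)\Big)\longrightarrow x^{-m},
$$
and the ratio lies between $1$ and $x^{-m}$. So the generators $(\varphi(Lx)-\varphi(L))/(L\varphi'(L))$ converge locally uniformly to $\int_1^xs^{-m}ds$. Consequently,
$$
\lim_{L\to\infty}L^{-1}M(Lu,Lv)=M_{1-m}(u,v).\tag{10}
$$
By Lemma 8, the function $F=M_{1-m}(\cdot,1)$ is a limit of Bernstein functions, so $F\in\mathcal{BF}$. Suppose that $p=m-1>1$. Then
$$
-F''(x)=2^{1/p}(p+1)\,x^{p-1}(1+x^p)^{-2-1/p}
$$
is positive and tends to $0$ as $x\to0$. This is impossible for a decreasing function, and (iv) follows.

(iv)⇒(iii). By (6), $\varphi$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with zero-free derivative. Put $\Phi(w)=\varphi\big(i\frac{1+w}{1-w}\big)$ for $|w|<1$, and let $\zeta_t=(t-i)/(t+i)$. A direct computation from (6) gives
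$$
1+\frac{w\Phi''(w)}{\Phi'(w)}=\frac12\int\frac{1+\zeta_tw}{1-\zeta_tw}\,\mu(dt)+\frac{2-m}2\cdot\frac{1+w}{1-w}.
$$
Since $|\zeta_t|=1$ and $m\le2$, the real part is positive. This is the classical criterion for $\Phi$ to be injective with convex image; see [2], Theorem 2.11.

(iii)⇒(ii). Replacing $f_i$ by $f_i+\varepsilon x$ and passing to the limit, we may assume that no $f_i$ is constant. Then $f_i(\mathbb H)\subset\mathbb H$. By convexity,
$$
h=(\varphi|_{\mathbb H})^{-1}\Big(\sum_i\theta_i\,\varphi\circ f_i\Big)
$$
is a well-defined holomorphic map of $\mathbb H$ into itself. We must check that it continues the function $h_0$ on $(0,\infty)$ appearing in (ii).

First, $\varphi'>0$ on $(0,\infty)$. Indeed, at a critical point $u$, the increasing function $\varphi-\varphi(u)$ would vanish to order at least $3$, contradicting injectivity on $\mathbb H$. Hence $h_0$ is real analytic with $h_0'>0$. Near each point of $(0,\infty)$, its local extension sends points of $\mathbb H$ into $\mathbb H$ and satisfies $\varphi\circ h_0=\varphi\circ h$ there. By injectivity, it agrees with $h$. The reflection principle and Theorem 1 give $h_0\in\mathcal{CBF}$.

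Finally, (ii)⇒(i) holds because $\mathcal P_1\subset\mathcal V_1$. ∎

**Remark 9.** One may instead assume (i) for non-zero rational $f,g\in\mathcal{CBF}$ with $f(0)=g(0)=0$, setting $M(0,0)=0$. To recover (i), approximate a constant term $a$ by $anx/(1+nx)$. The resulting means converge locally boundedly away from the origin. Hence the inequalities $\iint\gamma(\xi-\eta)\beta(\xi)\beta(\eta)\,d\xi\,d\eta\le0$, for $\beta\in C_c(\mathbb R)$ with integral zero, pass to the limit. For continuous $\gamma$, they are equivalent to the inequalities which define a variogram.

For finitely supported $\mu$, (6) is the Schwarz–Christoffel formula, with exterior angle $\pi\mu\{t\}$ at the image of $-t$. Table 1 lists some examples.

**Table 1.** Generators which satisfy the conditions of Theorem 7

| $\mu$ | $\varphi(x)$ | $\varphi(\mathbb H)$ |
|---|---|---|
| $(1-\alpha)\delta_0$, with $\alpha\in[-1,1]\setminus\{0\}$ | $x^\alpha/\alpha$ | sector |
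| $\delta_0$ | $\log x$ | strip |
| $\frac12\delta_0+\delta_1$ | $\arctan\sqrt x$ | half-strip |
| $a\delta_0+b\delta_1$, with $a,b<1<a+b$ | $\int_0^xs^{-a}(1+s)^{-b}\,ds$ | triangle |
| $\frac12(\delta_0+\delta_1+\delta_2)$ | $\int_0^x(s(s+1)(s+2))^{-1/2}\,ds$ | rectangle |

It is not enough for $\varphi$ itself to be a complete Bernstein function. For $\varphi(x)=x+\sqrt x$, we find $xA(x)=1/(4\sqrt x+2)$, whereas (6) requires $xA(x)$ to be non-decreasing.

We next show that the inputs cannot be arbitrary members of Schoenberg's class, and that they cannot be given different geometric anisotropies.

**Theorem 10.** *Let $\varphi$ be a generator which is not affine.*

(i) *There are $f,g\in\mathcal{BF}$ with $f(0),g(0)>0$ such that $M(f(\xi^2),g(\xi^2))$ is not a variogram on $\mathbb R$.*

(ii) *Suppose that $\varphi$ satisfies the conditions of Theorem 7. If $Q_1,Q_2$ are non-proportional positive definite quadratic forms on $\mathbb R^d$, then $M(Q_1,Q_2)$, with value $0$ at the origin, is not a variogram.*

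*Proof.* If the conditions of Theorem 7 fail, (i) is immediate. So assume that they hold. Then $m>0$ and $\alpha=1-m\in[-1,1)$.

(i) Take $f=L(1+x)$ and $g=L(1-e^{-1-x})$, and suppose that the mean is a variogram for every $L>0$. By (10), $G(\xi^2)$ is in $\mathcal V_1$, where
$$
G(x)=(1+x)E(x),\qquad E=M_\alpha(1,q),\qquad q(x)=\frac{1-e^{-1-x}}{1+x}.
$$
The function $q$ is entire, and on $\mathbb R$ it is positive with $q'<0$. Hence $G$ is real analytic on all of $\mathbb R$.

By Lemma 2(i), the Taylor coefficients of $-G(-x)$ at $0$ are non-negative from order one on. Pringsheim's theorem says that such a series, if its radius of convergence is finite, is singular at the positive endpoint of its interval of convergence. So $G$ is entire. Since $G(-1)=0$, $E$ is entire too.

Now $q$ has a simple zero at $z_0=-1+2\pi i$. We distinguish three cases.

- If $\alpha=0$, then $E^2=q$, which is impossible at $z_0$.
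- If $0<|\alpha|<1$, then $qE'/(q'E)=q^\alpha/(1+q^\alpha)$ on $\mathbb R$. So $q^\alpha$ continues to a meromorphic function on $\mathbb C$. Its logarithmic derivative $\alpha q'/q$ has the non-integer residue $\alpha$ at $z_0$, which is impossible.
- If $\alpha=-1$, then $(1+q)E=2q$, so $1+q$ has no zeros. Being of exponential type, it equals $e^{a+bz}$. This is incompatible with $q(x)>0$ and $q(x)\to0$ as $x\to+\infty$.

(ii) We use the scaling argument from the proof of Theorem 8 in [10]. If $M(Q_1,Q_2)$ were a variogram, then (2) and (10) would show that $M_\alpha(Q_1,Q_2)$ is a quadratic form. On a suitable plane and in suitable coordinates, $Q_1=\xi_1^2+\xi_2^2$ and $Q_2=a\xi_1^2+b\xi_2^2$ with $a\ne b$. There the form $M_\alpha(Q_1,Q_2)$ is even in each coordinate, hence diagonal. Restricting it to the unit circle shows that $M_\alpha(1,\cdot)$ is affine between $a$ and $b$. But this function is analytic, and its second derivative at $1$ is $(\alpha-1)/4\ne0$. ∎

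## 4. Cones of variograms and the harmonic mean

Theorem 10 leaves open the possibility that some cone strictly between $\mathcal P_d$ and $\mathcal V_d$ is stable under a given mean. For the harmonic mean there is no such cone. We call $\mathcal K\subset\mathcal V_d$ *stable under $M$* if $M(\gamma_1,\gamma_2)\in\mathcal K$ for all strictly positive $\gamma_1,\gamma_2\in\mathcal K$. We call it *closed* if it contains all continuous pointwise limits of sequences in $\mathcal K$.

**Theorem 11.** *Let $d\ge1$, and let $\mathcal K\subset\mathcal V_d$ be a convex cone which contains $1$ and $|\xi|^2$ and is stable under the harmonic mean. Then $\mathcal K\subset\mathcal P_d$. If $\mathcal K$ is closed, then $\mathcal K=\mathcal P_d$.*

*Proof.* Write $x=|\xi|^2$ and let $\gamma\in\mathcal K$.

*Step 1: polynomial multipliers.* We claim that
$$
\langle P(-x)^2\gamma,\chi\rangle\le0\qquad\text{for all }P\in\Pi\text{ and }0\le\chi\in\mathcal D_d.\tag{11}
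$$
By (5) and continuity, it suffices to treat $P(t)=\prod_{i=1}^n(t-t_i)$ with $n\geq1$ and all $t_i>0$.

The function $S_tw$ is half the harmonic mean of $1+w$ and $\varepsilon(x+t)$, so $S_t$ maps $\mathcal K$ into itself. Moreover, $0\le S_tw\le\varepsilon(x+t)$ and
$$
S_tw-S_tv=\frac{\varepsilon^2(x+t)^2\,(w-v)}{(1+w+\varepsilon(x+t))(1+v+\varepsilon(x+t))}.
$$
Apply $S_{t_1}\cdots S_{t_n}$ to $\varepsilon\gamma$ and to $0$, and call the results $w_\varepsilon$ and $v_\varepsilon$. Then
$$
w_\varepsilon-v_\varepsilon=\varepsilon^{2n+1}P(-x)^2\gamma\,\vartheta_\varepsilon ,
$$
where $0<\vartheta_\varepsilon\le1$ and $\vartheta_\varepsilon\to1$ pointwise as $\varepsilon\to0$. We have $\langle w_\varepsilon,\chi\rangle\le0$ by (5), and $\langle v_\varepsilon,\chi\rangle=O(\varepsilon^{2n+2})$ by Lemma 5. Dividing by $\varepsilon^{2n+1}$ and using dominated convergence proves (11).

*Step 2: restrictions to lines.* Suppose first that $d=1$. Taking $P(t)=t^n$ in (11), we find that the Lévy measure of $\gamma$ satisfies $\nu^{(4n)}\ge0$ on $(0,\infty)$. By Lemma 3, it has a density $\int_{(0,\infty)}e^{-s|y|}\lambda(ds)$ with $\lambda\ge0$. Since
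$$
\int_{\mathbb R}(1-\cos y\xi)\,e^{-s|y|}\,dy=\frac2s\cdot\frac{\xi^2}{\xi^2+s^2},
$$
formulas (2) and (4) give $\gamma\in\mathcal P_1$.

For general $d$, the restrictions of the variograms $w_\varepsilon$ to a line through the origin are variograms. The same argument therefore shows that $x\mapsto\gamma(\sqrt x\,\theta)$ is in $\mathcal{CBF}$ for every unit vector $\theta$.

It remains to prove that $\gamma$ is radial when $d\ge2$. Replacing $\gamma$ by $(1+\gamma)/(2+\gamma)\in\mathcal K$, we may assume that it is bounded.

*Step 3: spherical harmonics.* Let $Y\not\equiv0$ be a real spherical harmonic of even degree $\ell=2k\ge2$ with $|Y|\le1$. We regard $Y$ as a function homogeneous of degree $0$, so that $H=x^kY$ is a harmonic polynomial. With $d\theta$ the normalized surface measure, put
$$
f_1(x)=\int\gamma(\sqrt x\,\theta)\,d\theta,\qquad f_Y(x)=\int Y(\theta)\gamma(\sqrt x\,\theta)\,d\theta .
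$$
By Step 2, $f_1+f_Y$ and $f_1-f_Y$ are bounded complete Bernstein functions. Also $f_Y(0)=0$. Hence
$$
f_1(x)=\gamma(0)+\int\frac{x}{x+t}\,\rho(dt),\qquad f_Y(x)=\int\frac{x}{x+t}\,h(t)\,\rho(dt),\tag{12}
$$
with $\rho$ as in (4) and $|h|\le1$. We shall show that $h=0$ almost everywhere.

We use two standard facts ([14], Chapter IV, Section 3). The Fourier transform of $Y$ times a radial function is again $Y$ times a radial function. The inverse Fourier transform of $H(\xi)e^{-s|\xi|^2}$ is $(-1)^k(2s)^{-\ell}H(y)(4\pi s)^{-d/2}e^{-|y|^2/4s}$. Integrating the second identity against $e^{-ts}\,ds$ gives
$$
\Big\langle\frac{(-1)^kH}{x+t},\chi\Big\rangle=\int\chi(y)Y(y)G_\ell(t,|y|)\,dy,\tag{13}
$$
where
$$
G_j(t,r)=\int_0^\infty\Big(\frac r{2s}\Big)^j(4\pi s)^{-d/2}e^{-ts-r^2/4s}\,ds .
$$
Applying $ts+r^2/4s\ge r\sqrt t$ to half of the exponent, we obtain
$$
0<G_j(t,r)\le Ct^{-1}e^{-r\sqrt t/2},\tag{14}
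$$
with $C$ depending on $j$ and $d$ and locally uniform in $r>0$.

Let $0\le\chi_0\in\mathcal D_d$ be radial, and let $p(t)=t^kq(t)$ with $q$ a polynomial. By the first fact, we may replace $\gamma$ by $f_Y(x)Y/\int Y^2d\theta$ in $\langle p(-x)\gamma,\chi_0Y\rangle$. For each $t>0$,
$$
p(-x)\,Y\frac{x}{x+t}=(-1)^kH\,\frac{x\,q(-x)}{x+t}=-t\,q(t)\,\frac{(-1)^kH}{x+t}+\text{a polynomial in }\xi .
$$
Polynomials do not contribute to the pairing. By (12), (13) and Fubini's theorem, we get
$$
-\langle p(-x)\gamma,\chi_0Y\rangle=\int\chi_0(y)\int t^{1-k}p(t)\,G_\ell(t,|y|)\,h(t)\,\rho(dt)\,dy .\tag{15}
$$
The same computation with $1$ in place of $Y$ gives
$$
-\langle p(-x)\gamma,\chi_0\rangle=\int\chi_0(y)\int t\,p(t)\,G_0(t,|y|)\,\rho(dt)\,dy .\tag{16}
$$
By (14), the inner integrals converge absolutely and are continuous in $y\ne0$.

*Step 4: isotropy.* For $P\in\Pi$, apply (11) to the polynomial $t^kP(t)$ and the test functions $\chi_0(1\pm Y)\ge0$. Since $\chi_0$ is arbitrary, (15) and (16) with $p=t^{2k}P^2$ show that $\int P^2\,d\sigma_r^\pm\ge0$ for every $r>0$, where
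$$
\sigma_r^\pm(dt)=t^{k+1}\big(t^kG_0(t,r)\pm h(t)G_\ell(t,r)\big)\,\rho(dt).
$$
By (14), Lemma 4 applies, and so $\sigma^\pm_r\ge0$. Thus, for each $r>0$,
$$
|h(t)|\le t^k\,\frac{G_0(t,r)}{G_\ell(t,r)}\qquad\text{for }\rho\text{-almost all }t.\tag{17}
$$

Fix $t>0$ and let $r\to0$. By dominated convergence,
$$
r^dG_0(t,r)=\int_0^\infty\Big(\frac{r^2}{4\pi s}\Big)^{d/2}e^{-r^2/4s}\,e^{-ts}\,ds\longrightarrow0 .
$$
On the other hand, the substitution $s=r^2u$ shows that $G_\ell(t,r)\ge c\,r^{2-d-\ell}\ge c\,r^{-d}$ for $r\le1$, with $c>0$ independent of $r$. Taking $r=1/n$ in (17) and letting $n\to\infty$ gives $h=0$ $\rho$-almost everywhere. Hence $f_Y=0$.

So on every sphere about the origin, $\gamma$ is orthogonal to all spherical harmonics of even positive degree. Being even, it is also orthogonal to those of odd degree. Therefore $\gamma$ is radial, and Step 2 gives $\mathcal K\subset\mathcal P_d$.

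Finally, suppose that $\mathcal K$ is closed. For $\delta,t>0$, it contains $(x+\delta)/(x+\delta+t)$, which is a multiple of a harmonic mean. Hence it contains $x/(x+t)$. Approximating the integral in (4) by finite sums shows that $\mathcal P_d\subset\mathcal K$. ∎

**Corollary 12.** *Let $\varphi$ satisfy* (iv) *of Theorem 7 with $m=2$. Then $\mathcal P_d$ is the only closed convex cone in $\mathcal V_d$ which contains $1$ and $|\xi|^2$ and is stable under $M$.*

*Proof.* The cone $\mathcal P_d$ has these properties by Theorem 7. By (10), any such cone is stable under $M_{-1}$, so Theorem 11 applies. ∎

We do not know whether the corollary holds for any mean with $0<m<2$.

**Remark 13.** Suppose that a convex cone $\mathcal K\subset\mathcal V_d$ contains $1$, and that each non-zero $\gamma\in\mathcal K$ has a partner $\gamma^*\in\mathcal K$ with $\gamma\gamma^*=|\xi|^2$. This is the divisibility property studied by Itô [5, 6], and $\mathcal P_d$ has it; compare [10], Proposition 13. Then $|\xi|^2=1^*\in\mathcal K$, and the harmonic mean of $\gamma_1$ and $\gamma_2$ is $2(\gamma_1^*+\gamma_2^*)^*$. So Theorem 11 covers this situation, for which we claim no priority.

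**Remark 14.** The role of $|\xi|^2$ in Theorem 11 cannot be taken over by an arbitrary variogram. On the line, consider all functions $g(|\xi|)$ with $g\ge0$ continuous, increasing and concave. They are variograms by Pólya's criterion [1]. They form a convex cone which contains $1$ and $|\xi|$, and this cone is stable under the harmonic mean because that mean is increasing and concave. Yet it contains $\min(|\xi|,1)$, which is not a complete Bernstein function of $|\xi|$.
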